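# Sampling Noise and the Global Convergence of Softmax Policy Gradient with Linear Function Approximation: The Case of Subsets and Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear features let a softmax policy handle $K$ actions with $d\ll K$ parameters. We show that the conditions under which Lin et al. (2025) prove global convergence of linear Softmax policy gradient (Lin-SPG) permit almost no such saving: for fixed features, they allow at most $d+3$ different actions to be optimal. We therefore study features that form an orbit of a finite reflection group, which covers choosing $m$ of $n$ items and ranking $n$ items. With exact gradients, Lin-SPG fails from an open set of initializations, already when choosing two of five items with additive rewards. With sampled gradients and any constant learning rate, it almost surely converges to an action that beats its neighbors on the feature polytope. This gives a necessary and sufficient condition for global convergence, and all linear rewards with distinct means satisfy it. We also determine the exact asymptotic regret, and show that leaving a plateau can take time doubly exponential in the inverse learning rate.

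**Keywords:** Softmax Policy Gradient, Linear Function Approximation, Combinatorial Bandits, Global Convergence, Reflection Groups

## 1 Introduction

In bandits with one parameter per action, Softmax policy gradient (PG) finds the optimal policy with exact gradients (Mei et al., 2020; Agarwal et al., 2021). It also does so with sampled gradients, for any constant learning rate (Mei et al., 2023, 2024). When actions are subsets or rankings, this parameterization is too large. The natural alternative is a log-linear policy with one parameter per item.

For the resulting algorithm, Lin-SPG, Mei et al. (2025) related convergence to the ability of the features to preserve the ordering of the rewards. Lin et al. (2025) showed that neither this property nor zero approximation error is enough. They added conditions on inner products of the features, and proved global convergence in both the exact and the stochastic setting. Their stochastic proofs treat noise as an error that the expected progress must dominate. In related models, sampling can indeed break a method that works with exact updates (Mei et al., 2021; He et al., 2026).

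The conditions of Lin et al. refer to the optimal action, whereas features must be chosen before that action is known. This leads to the following question.

*With features fixed in advance, can Lin-SPG find the best of $K\gg d$ actions, and is the answer the same for exact and sampled gradients?*

**Contribution 1:** In Section 3, we prove that under the conditions of Lin et al., a fixed feature matrix admits at most $d+3$ possible optimal actions. We introduce mirror symmetry, a reward-independent condition that allows $K=d!$.

**Contribution 2:** In Section 4, we show that exact Lin-SPG can fail to select the best $m$ of $n$ items whenever $n\ge5$ and $2\le m\le n-2$. The failure holds on open sets of rewards and initializations.

**Contribution 3:** Section 5 contains the main result. For mirror-symmetric features and any constant learning rate, we determine exactly which policies can be limits of stochastic Lin-SPG. In particular, it succeeds almost surely on the instances of Section 4. To our knowledge, this is the first guarantee for Lin-SPG that holds where the exact algorithm has a stable trap. We also compute the limit of the regret divided by $\log T$.

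**Contribution 4:** In Section 6, we show that escaping by noise is slow. With learning rate $\eta$, it can require $\exp(\exp(\Omega(1/\eta)))$ iterations.

## 2 Problem Formulation

There are $K\ge2$ actions. Action $a$ has a feature $\phi_a\in\mathbb R^d$ and a reward distribution on $[-R_{\max},R_{\max}]$ with mean $r(a)$. Deterministic rewards are allowed.

**Assumption 1 (Distinct Means).** $\Delta:=\min_{a\ne a'}|r(a)-r(a')|>0$.

Let $a^\star$ be the optimal action, and define
$$\pi_\theta(a)\propto e^{\langle\phi_a,\theta\rangle},\qquad f(\theta)=\langle\pi_\theta,r\rangle,\qquad \bar\phi(\theta)=\sum_a\pi_\theta(a)\phi_a .$$
For a constant learning rate $\eta>0$, *exact* Lin-SPG is
$$\theta_{t+1}=\theta_t+\eta\nabla f(\theta_t).\tag{1}$$
*Stochastic* Lin-SPG draws $a_t\sim\pi_{\theta_t}$, observes a fresh reward $R_t$ of that action, and sets
$$\theta_{t+1}=\theta_t+\eta R_t\big(\phi_{a_t}-\bar\phi(\theta_t)\big).\tag{2}$$
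The conditional mean of update (2) is update (1).

**Notation.** Let $P$ be the convex hull of the features. Two actions are *neighbors* if their features are the endpoints of an edge of $P$. An action is *locally optimal* if its mean exceeds that of each neighbor. Given a reference action $b$, we write
$$v_a=\phi_b-\phi_a,\quad \ell_a=\langle v_a,\theta\rangle,\quad L=\min_{a\ne b}\ell_a,\quad h=1-\pi_\theta(b),\quad q(a)=\frac{\pi_\theta(a)}{h}\ \ (a\ne b).$$
Thus $L$ is the lead of $b$ in logits, and $q$ is the policy conditioned on not drawing $b$. A subscript $t$ denotes evaluation at $\theta_t$.

## 3 Limitations of the Existing Feature Conditions

Lin et al. (2025, Section 4) use the following assumptions for general $K$.

**Assumption 2 (Ordering Preservation).** There is $w\in\mathbb R^d$ such that $r(a)>r(a')$ exactly when $\langle w,\phi_a\rangle>\langle w,\phi_{a'}\rangle$.

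**Assumption 3 (Feature Conditions).** For every triple $(i,j,k)$ with $r(i)>\max\{r(j),r(k)\}$, we have $\langle\phi_i-\phi_j,\phi_{a^\star}-\phi_k\rangle\ge0$. The inequality is strict if $i=a^\star$ or $j=k$.

**Proposition 1.** Fix any features in $\mathbb R^d$. At most $d+3$ actions are optimal for some reward vector satisfying Assumptions 1 and 3.

The proof is in Appendix A. A regular simplex has $d+1$ such actions, so the bound is tight up to an additive constant. A learner who knows that Assumption 3 holds could discard all but $d+3$ actions before observing any reward. We therefore use a condition that treats all actions alike.

**Assumption 4 (Mirror Symmetry).** The features are distinct and have equal norm. For all neighbors $a,b$, the reflection in the hyperplane $(\phi_a-\phi_b)^\perp$ permutes the features.

It is standard that orbits of finite reflection groups have this property (see Borovik et al., 2003). Examples include the regular polygons and the distinct coordinate permutations of any nonconstant vector in $\mathbb R^n$. The latter family contains two basic problems.

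- **Subsets.** The features are the indicator vectors of the $m$-subsets of $n$ items. Neighbors differ by one swap, and $m=1$ is the tabular case.
- **Rankings.** The feature of a ranking lists the position weight that each item receives. With distinct weights, $K=n!$ and $d=n$.

## 4 Global Convergence: Exact Setting

Mirror symmetry and zero approximation error do not make the exact algorithm converge to the optimum.

**Theorem 2.** Let $n\ge5$ and $2\le m\le n-2$, and use the $m$-subset features. There is a nonempty open set of item values $w\in(0,1)^n$ for which $r(a)=\langle w,\phi_a\rangle$ satisfies Assumption 1 and the following holds for some suboptimal action $b$. For every $\eta>0$, update (1) gives $\pi_t(b)\to1$ from a nonempty open set of initializations.

*Proof sketch.* Take $w\propto(180,80,81,0,0)$ and $b=\{1,2\}$. Suppose $\pi(b)$ is close to one, and swapping $i\in b$ for $j\notin b$ has probability proportional to $X_iX_j$, where $X=(1,9,10,1,1)$. The contributions $(w_i-w_j)X_iX_j$ of the six swaps to the gradient are proportional to
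$$\begin{pmatrix}990&180&180\\-90&720&720\end{pmatrix}.$$
The row sums are equal, and so are the column sums. To leading order, the parameters of items 1 and 2 therefore rise together, while the other three fall together. The one improving swap never gains on the others. Appendix C proves that this balance is stable and survives perturbations of $w$. ∎

Tarzanagh et al. (2023, Theorem 3) obtain traps for softmax attention when all support vectors separating the selected token from the rest have lower scores. The trap above is different: every swap is a support vector, including the improving one.

## 5 Global Convergence: Stochastic Setting

### 5.1 Guarantee of Global Convergence

**Theorem 3.** Suppose Assumptions 1 and 4 hold, and run (2) with any constant $\eta>0$.

1. From every initialization, almost surely $\pi_t(b)\to1$ for some locally optimal action $b$.
2. Every locally optimal action is the limit, with probability arbitrarily close to one, from a suitable initialization.

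Hence stochastic Lin-SPG converges almost surely to the optimal policy from every initialization if and only if $a^\star$ is the only locally optimal action.

**Corollary 4.** Under Assumptions 1, 2 and 4, update (2) gives $\pi_t(a^\star)\to1$ almost surely, for every initialization and every constant $\eta>0$.

*Proof sketch.* By Theorem 2, the expected progress alone cannot give this result. Instead, we bound the probability of success away from zero over all initializations and apply Lévy's zero-one law. Near an action that is not locally optimal, three things happen.

1. The drift brings some better neighbor to a constant share of $q$.
2. A fluctuation makes one better neighbor dominate $q$. Its probability does not vanish as $L\to\infty$.
3. The parameter moves toward its own mirror image, and symmetry prevents any third action from interfering.

Appendix D gives the complete proof. ∎

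The condition in Theorem 3 is strictly weaker than ordering preservation. For example, let the rewards increase once around a regular pentagon. There is only one local optimum, but the best and worst actions are neighbors, which no linear function reproduces. For product policies and decreasing learning rates, an analogue of part 2 appears in Li et al. (2026).

### 5.2 Rate of Convergence

Let $\gamma$ be the distance from $\phi_{a^\star}$ to the convex hull of the other features.

**Theorem 5.** Suppose Assumptions 1 and 4 hold and $a^\star$ is the only locally optimal action. For every initialization and every $\eta>0$, update (2) satisfies
$$\lim_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\big(r(a^\star)-f(\theta_t)\big)=\frac1{\eta\gamma^2}\qquad\text{almost surely.}$$
For $m$-subsets of $n$ items, the limit is $m(n-m)/(n\eta)$.

*Proof sketch.* The lead $L_t$ of $a^\star$ is asymptotic to $\eta\gamma^2$ times the cumulative regret. The instantaneous regret has order $e^{-L_t}$, which forces $L_t\sim\log t$. See Appendix D.3. ∎

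Under Assumption 3, Lin et al. (2025, Section 6.2) bound the same sum by $O(\log T)$ with an unspecified constant. Here the constant is exact and does not depend on the rewards. The role of the margin is familiar from logistic regression (Soudry et al., 2018) and from group-based policy updates (He et al., 2026).

## 6 Slow Convergence for Small Learning Rates

**Theorem 6.** Fix an instance from Theorem 2, with any bounded reward distributions having those means. There are $c,\eta_0>0$ and a nonempty open set $U$ such that the following holds for update (2), for all $\eta\le\eta_0$ and $T\ge1$. Put $\varepsilon_\eta=e^{-c/\eta}$.

1. If $\theta_1\in U$, then $\mathbb P\big(\pi_t(b)\ge\frac12\text{ for all }t\le T\big)\ge\frac34T^{-\varepsilon_\eta}$.
2. If $\theta_1=0$, then $\mathbb E[r(a^\star)-f(\theta_T)]\ge c_\eta T^{-\varepsilon_\eta}$, where $c_\eta>0$ does not depend on $T$.

*Proof sketch.* While the lead of $b$ grows by one, the chance of leaving the trap is $e^{-\Omega(1/\eta)}$, the usual small-noise scale (Freidlin and Wentzell, 2012). Once the lead exceeds $\log T$ by a constant, another action is unlikely to be drawn in the next $T$ rounds. See Appendix E. ∎

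With probability at least $1/2$, the plateau thus lasts $\lfloor(3/2)^{\exp(c/\eta)}\rfloor$ iterations. From the uniform policy, the regret is logarithmic almost surely but nearly linear in expectation. In tabular analyses, by contrast, polynomial regret is caused by learning rates that are too large (Baudry et al., 2025; Lattimore, 2026).

## 7 Conclusions and Future Work

Stochastic Lin-SPG can find the best of exponentially many actions with features chosen independently of the rewards. On mirror-symmetric features, its possible limits are those of local search on the feature polytope, while the exact algorithm has additional stable limits.

Our proof uses exact symmetry, and we make no claim about perturbed features. We also give no upper bound matching Theorem 6. It would be useful to find such a bound, and a modification of the algorithm that avoids the doubly exponential delay.

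# Appendix

## A Proofs of Section 3

*Proof of Proposition 1.* Call a reward vector *admissible* if it satisfies Assumptions 1 and 3. Let $\mathcal C$ be the set of actions that are optimal for some admissible vector, and suppose $|\mathcal C|\ge3$. Fix an admissible $r$. Label its optimal action 1, and the best remaining action of $\mathcal C$ by 2. It suffices to show that the features of $\mathcal C\setminus\{1,2\}$ are affinely independent.

Otherwise, let $Z\subseteq\mathcal C\setminus\{1,2\}$ be a minimal affinely dependent set. Each of its features is an affine combination of the others. Hence no affine function is nonzero at exactly one point of $Z$.

Let $b$ be the best action of $Z$ under $r$. Choose an admissible $r'$ for which $b$ is optimal, and let $g$ be the best action of $\{1,2\}\cup(Z\setminus\{b\})$ under $r'$.

*Case A: $g\in Z$.* Put $G(a)=\langle\phi_b-\phi_a,\phi_1-\phi_g\rangle$. For $a\in Z\setminus\{b,g\}$, the triple $(b,a,g)$ under $r$ gives $G(a)\ge0$. The triple $(g,1,a)$ under $r'$ gives $G(a)\le0$. Also $G(b)=0$, while the triple $(b,g,g)$ under $r$ gives $G(g)>0$. This is a contradiction.

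*Case B: $\{g,g'\}=\{1,2\}$.* Put $G(a)=\langle\phi_g-\phi_a,\phi_{g'}-\phi_b\rangle$. The triples $(2,a,b)$ and $(2,b,a)$ under $r$ give $G\ge0$ on $Z$ and $G(b)>0$. For $a\in Z\setminus\{b\}$, the triple $(g,a,g')$ under $r'$ gives $G(a)\le0$. This is again a contradiction. ∎

## B Technical Tools

From now on, Assumptions 1 and 4 hold. The positive constants $c,C$ depend on the instance and may change from line to line. In Appendix D they may also depend on $\eta$.

Let $V$ be the span of the differences of features. Updates lie in $V$, and the policy depends only on the projection of $\theta$ onto $V$. We may therefore take $\theta\in V$.

### B.1 Basic Estimates

Fix a reference action $b$ with neighbor set $N$. The increment of (2) is $\xi=\eta R_t(\sum_a\pi(a)v_a-v_{a_t})$. Consequently,
$$\|\xi\|\le C\eta,\qquad \|\xi\|\le C\eta h\ \text{ if }a_t=b,\qquad \mathbb E\|\xi\|^2\le C\eta^2h,\tag{3}$$
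$$\mathbb E\xi=\eta\nabla f=\eta h\sum_{a\ne b}q(a)\big(f-r(a)\big)v_a,\qquad |f-r(b)|\le2R_{\max}h.\tag{4}$$
The softmax formula gives
$$e^{L-\ell_a}/K\le q(a)\le e^{L-\ell_a},\qquad\text{and}\qquad e^{-L}/K\le h\le Ke^{-L}\ \text{ if }L\ge0.\tag{5}$$

Suppose $Th_1\le\delta$, where $\eta\delta$ is sufficiently small. If only $b$ is drawn before time $t\le T+1$, induction using (3) gives
$$\|\theta_t-\theta_1\|\le C\eta\delta,\qquad \pi_t(a)/\pi_1(a)=1+O(\eta\delta)\in[\tfrac12,2]\quad\text{for all }a.\tag{6}$$

The next lemma is a version of the progress-versus-noise argument of Mei et al. (2023) and Lin et al. (2025). We prove it with an exponential supermartingale, as in Freedman (1975). Put $H_t=\sum_{s<t}h_s$, and let $\mathbb E_t$ condition on the history before round $t$.

**Lemma 7.** Almost surely $H_t\to\infty$. Let $\tau$ be a stopping time and $Y_t$ an adapted process such that, for $t<\tau$,
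$$|Y_{t+1}-Y_t|\le B,\qquad \mathbb E_t(Y_{t+1}-Y_t)^2\le B^2h_t,\qquad \mathbb E_t(Y_{t+1}-Y_t)\le-c_0h_t,$$
where $B,c_0>0$. With $\lambda=\min\{1/B,\,c_0/(2B^2)\}$, for every $y>0$,
$$\mathbb P\big(Y_t-Y_1\ge y-c_0H_t/2\text{ for some finite }t\le\tau\big)\le e^{-\lambda y}.$$
In particular, $Y_t\to-\infty$ almost surely on $\{\tau=\infty\}$.

*Proof.* On $\{\sum_t h_t<\infty\}$, the conditional Borel–Cantelli lemma shows that eventually only $b$ is drawn. By (3), $\theta_t$ then converges. So $h_t$ has a positive limit, a contradiction.

Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(\lambda(Y_t-Y_1+c_0H_t/2))$ stopped at $\tau$ is a supermartingale. The maximal inequality gives the bound. Letting $y\to\infty$ gives the last claim. ∎

### B.2 Geometry of the Features

**Lemma 8.**

1. For distinct $a,g\in N$, we have $\langle v_a,v_g\rangle\le\|v_g\|^2/2$.
2. There is $\sigma>0$ such that each $v_a$ with $a\notin N\cup\{b\}$ is a nonnegative combination of $(v_j)_{j\in N}$ with total weight at least $1+\sigma$.
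3. There is a strictly positive probability vector $\beta$ on $N$ such that $x=\sum_{a\in N}\beta_av_a$ satisfies $\langle x,v_a\rangle=\|x\|^2>0$ for all $a\in N$.

*Proof.* The features lie on a sphere, so all are vertices of $P$ and no three are collinear.

(1) Let $S_a,S_g$ be the reflections exchanging $\phi_b$ with $\phi_a$ and with $\phi_g$. The group they generate preserves the plane through these three points. The orbit of $\phi_b$ consists of features, so it is the vertex set of a convex $k$-gon. All angles of this polygon are equal, because the group acts transitively on its vertices.

The segments from $\phi_b$ to $\phi_a$ and $\phi_g$ are edges of $P$, and hence of the polygon. They therefore meet at angle $180^\circ(1-2/k)$. If $k\ge4$, then $\langle v_a,v_g\rangle\le0$. If $k=3$, the triangle is equilateral and $\langle v_a,v_g\rangle=\|v_g\|^2/2$. In that case $S_aS_gS_a$ fixes $\phi_b$ and exchanges $\phi_a$ with $\phi_g$.

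(2) The cone of a polytope at a vertex is generated by the edges at that vertex. A total weight of at most one would make $\phi_a$ a convex combination of other features.

(3) Let $\Gamma$ be the group of orthogonal maps that permute the features and fix $\phi_b$. Let $\bar v_i$ be the average of $v_a$ over the $i$th orbit of $\Gamma$ in $N$. By the proof of (1), $\langle\bar v_i,\bar v_j\rangle\le0$ for $i\ne j$.

Let $x=\sum_i\lambda_i\bar v_i$ be the point of least norm in the convex hull of these averages. It is nonzero because $\langle v_a,\phi_b\rangle=\|v_a\|^2/2>0$. Optimality gives $\langle x,\bar v_i\rangle\ge\|x\|^2$, with equality when $\lambda_i>0$. If $\lambda_i=0$, then $\langle x,\bar v_i\rangle\le0$, so every $\lambda_i$ is positive. Finally, $\Gamma$ fixes $x$, so $\langle x,v_a\rangle$ is constant on each orbit. ∎

Parts 2 and 3 give $\langle x,v_a\rangle\ge\|x\|^2$ for all $a\ne b$. Hence $\gamma:=\|x\|$ is the distance from $\phi_b$ to the convex hull of the other features. Decompose
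$$\theta=\kappa x/\gamma^2+\rho,\qquad \kappa=\langle x,\theta\rangle,\qquad \rho\perp x,$$
so that $\ell_a=\kappa+\langle v_a,\rho\rangle$ for $a\in N$.

Suppose $L>0$. By part 2 and (5), $L$ is attained at a neighbor, and the non-neighbors have total $q$-mass at most $Ke^{-\sigma L}$. Moreover,
$$c\|\rho\|\le\kappa-L=\sum_{a\in N}\beta_a(\ell_a-L)\le C\|\rho\|.\tag{7}$$
Indeed, $\kappa-L=\max_{a\in N}(-\langle v_a,\rho\rangle)$ is a continuous, positively homogeneous function of $\rho$. It is positive for $\rho\neq0$, because $\sum_a\beta_a\langle v_a,\rho\rangle=0$ and $(v_a)_{a\in N}$ spans $V$.

## C Proofs of Section 4

*Proof of Theorem 2.* Let $b=\{1,\dots,m\}$ and $m'=n-m$. Throughout this proof, $i\le m<j$. The swap of $i$ for $j$ has $v_{ij}=e_i-e_j$. The vector $x$ is the average of the $v_{ij}$, so $\gamma^2=1/m+1/m'$. The component $\rho$ ranges over $E=\{\rho:\sum_i\rho_i=\sum_j\rho_j=0\}$. Define on $E$
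$$F(\rho)=\sum_{i,j}(w_i-w_j)e^{\rho_j-\rho_i}.$$
For bounded $\rho$ and large $\kappa$, a single swap has probability $e^{-\kappa+\rho_j-\rho_i}(1+O(e^{-\kappa}))$. Actions that need more swaps have probability $O(e^{-2\kappa})$. Since $v_{ij}-x$ is the projection of $v_{ij}$ onto $E$, equation (4) gives
$$\nabla f(\theta)=e^{-\kappa}\big(F(\rho)\,x-\nabla F(\rho)+O(e^{-\kappa})\big).\tag{8}$$

**Part I: item values for which $F$ has a positive local minimum.** Put $k=(m-1)(m'-1)\ge2$. Choose $\alpha,s$ with $1/k<\alpha<1/\sqrt k$ and $\alpha<s<1$. Define
$$(u_i)=(1,\dots,1,-(m-1)),\qquad (u_j)=\alpha\,(m'-1,-1,\dots,-1),$$
$$X_i=1-su_i>0,\qquad X_j=s+u_j>0,\qquad w_i=u_i/X_i,\qquad w_j=-1/X_j.$$
Then $(w_i-w_j)X_iX_j=1+u_iu_j$. For $(i,j)=(m,m+1)$ this equals $1-\alpha k<0$, so $b$ is suboptimal.

Choose $\rho^\circ\in E$ with $e^{\rho^\circ_j-\rho^\circ_i}$ proportional to $X_iX_j$. For $y\in E$, the value $F(\rho^\circ+y)$ is a fixed positive multiple of
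$$\sum_{i,j}(1+u_iu_j)e^{y_j-y_i}.$$
Both blocks of $u$ sum to zero. At $y=0$, this expression therefore has value $mm'$, zero gradient on $E$, and Hessian form
$$m'\sum_iy_i^2+m\sum_jy_j^2-2\Big(\sum_iu_iy_i\Big)\Big(\sum_ju_jy_j\Big).$$
The form is positive definite by Cauchy–Schwarz, since $(\sum_iu_i^2)(\sum_ju_j^2)=\alpha^2k\,mm'<mm'$.

By the implicit function theorem, a positive nondegenerate local minimum persists for all nearby $w$. It also persists when a constant is added to $w$ or $w$ is scaled by a positive number. We may thus take an open set of $w\in(0,1)^n$, and remove the finitely many hyperplanes on which two actions tie. The example in Section 4 corresponds to $\alpha=3/5$ and $s=4/5$.

**Part II: an invariant tube.** Fix such a $w$ and its local minimum $\rho^\circ$. Put $Y=\|\rho-\rho^\circ\|^2$. Choose $\delta>0$ such that $F\ge c$ and $\langle\nabla F,\rho-\rho^\circ\rangle\ge cY$ whenever $Y\le\delta^2$. Let
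$$\mathcal T=\{\theta:Y<\delta^2,\ \kappa>\kappa_0\}.$$
For large $\kappa_0$, equation (8) gives, on $\mathcal T$,
$$\langle\nabla f,x\rangle\ge ce^{-\kappa},\qquad \langle\nabla f,\rho-\rho^\circ\rangle\le e^{-\kappa}(-cY+Ce^{-\kappa}),\qquad \|\nabla f\|\le Ce^{-\kappa}.\tag{9}$$
One step of (1) therefore increases $\kappa$ by at least $c\eta e^{-\kappa}$, and satisfies
$$Y_{t+1}-Y_t\le\eta e^{-\kappa_t}\big(-cY_t+C(1+\eta)e^{-\kappa_t}\big).$$
Take $\kappa_0$ large in terms of $\eta$. Then the right side is always less than $\delta^2/2$, and it is negative when $Y_t\ge\delta^2/2$. Hence $\mathcal T$ is invariant and $\kappa_t\to\infty$. Since $\rho_t$ stays bounded, $\pi_t(b)\to1$. ∎

## D Proofs of Section 5

### D.1 Dynamics Near a One-Hot Policy

Let $q^+$ be the total $q$-mass of the neighbors that are better than $b$.

**Lemma 9.** For every $A>0$ there are $\varepsilon,L_0,D_0,c>0$ with the following property. Suppose $L\ge L_0$, $q^+\le\varepsilon$ and $D\ge D_0$. If $\|y\|\le AD$ and $\langle v_a,y\rangle\le\ell_a-L-D$ for all $a\in N$, then
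$$\mathbb E\|y+\xi\|-\|y\|\le-ch.$$

*Proof.* Given $\varepsilon\le1/4$, choose $L_0$ so that the non-neighbors have $q$-mass at most $\varepsilon$ and $|f-r(b)|\le\Delta/2$. The worse neighbors then have $q$-mass at least $1/2$, and each satisfies $\Delta/2\le f-r(a)\le2R_{\max}$. By (5), $q(a)(\ell_a-L)\le1$. Thus (4) yields
$$\langle\mathbb E\xi,y\rangle\le\eta h\big(2R_{\max}K-\Delta D/4+C\varepsilon AD\big).$$
Take $\varepsilon$ small and $D_0$ large. With (3), this gives $\mathbb E\|y+\xi\|^2-\|y\|^2\le-cDh$. The hypothesis at a neighbor attaining $L$ shows that $y\ne0$. The claim follows from $\|y\|\le AD$ and
$$\|y+\xi\|-\|y\|\le\frac{\|y+\xi\|^2-\|y\|^2}{2\|y\|}.\qquad∎$$

**Lemma 10.** There is $\varepsilon>0$ such that the following holds with probability tending to one as $L_1\to\infty$, uniformly in $\theta_1$.

1. If $b$ is locally optimal, then $L_t\to\infty$.
2. Otherwise, there is a time at which $q_t^+>\varepsilon$ and $L_t\ge L_1/2$.

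*Proof.* Using (7), choose $A\ge3/\gamma$ such that $\|\rho\|\le A(\kappa-L)$ whenever $L>0$. Take the constants of Lemma 9, and decrease $\varepsilon$ until $\varepsilon<e^{-D_0/\beta_a}/K$ for all $a\in N$. Let $\tau$ be the first time that $q_t^+>\varepsilon$.

Divide the time before $\tau$ into stages. For a stage starting at $\theta_s$ with lead $\Lambda=L_s$, put
$$\delta=\frac{\gamma}{10\max_a\|v_a\|},\qquad D=\delta\Lambda,\qquad \theta^\dagger=\theta_s+2Dx/\gamma^2 .$$
The stage ends when $t=\tau$, when $L_t\ge\Lambda+D$, or when $\|\theta_t-\theta^\dagger\|\ge3D/\gamma$. Call the last event a *failure*.

Until a failure, $\|\theta_t-\theta_s\|\le5D/\gamma$, and so $L_t\ge\Lambda/2$. While the stage runs, every $a\in N$ satisfies
$$\langle v_a,\theta_t-\theta^\dagger\rangle\le\ell_a-\Lambda-2D\le\ell_a-L_t-D.$$
For large $\Lambda$, Lemmas 9 and 7 therefore apply to $\|\theta_t-\theta^\dagger\|$, which starts at $2D/\gamma$. The stage ends almost surely, and it fails with probability at most $e^{-c\Lambda}$.

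Successive stages start with leads at least $(1+\delta)^kL_1$, for $k=0,1,\dots$. The total failure probability is thus at most $\sum_{k\ge0}\exp(-c(1+\delta)^kL_1)$, which tends to zero. If no stage fails, then $L_t\ge L_1/2$ for all $t\le\tau$, and $L_t\to\infty$ when $\tau=\infty$. This proves part 1.

For part 2, let $g$ be a better neighbor. While $t<\tau$ and $L_t\ge L_0$, the bound $q(g)\le\varepsilon$ and (5) give $\ell_g-L\ge D_0/\beta_g$. By (7), $\kappa-L\ge D_0$. Lemma 9 then applies with $y=\rho$ and $D=\kappa-L$. Since $\|\rho_{t+1}\|\le\|\rho_t+\xi_t\|$, Lemma 7 applies to the nonnegative process $\|\rho_t\|$. Almost surely, then, either $\tau<\infty$ or $L_t$ falls below $L_0$. If $L_1\ge2L_0$ and no stage fails, it follows that $\tau<\infty$. ∎

**Lemma 11.** Let $g$ be a neighbor better than $b$, and let $\varepsilon'>0$. Along any sequence of initializations with $L_1\to\infty$ and $q_1(g)\to1$, the probability of ever reaching $\pi_t(g)\ge1-\varepsilon'$ tends to one.

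*Proof.* Put $\Lambda=\ell_g(\theta_1)$. Let $M$ be the minimum of $\Lambda$ and the numbers $\ell_a(\theta_1)-\Lambda$ for $a\ne b,g$. By hypothesis, $M\to\infty$.

Let $S$ be the reflection exchanging $\phi_b$ and $\phi_g$, and put $\psi_t=(\Lambda-\ell_g(\theta_t))/2$. Then
$$\theta_t=\Big(1-\frac{\psi_t}\Lambda\Big)\theta_1+\frac{\psi_t}\Lambda S\theta_1+\zeta_t,$$
where $\zeta_t$ is the component of $\theta_t-\theta_1$ orthogonal to $v_g$.

For $a\ne b,g$, the linear function $\ell_a-\ell_g=\langle\phi_g-\phi_a,\cdot\rangle$ is at least $M$ at $\theta_1$. At $S\theta_1$ it equals $\langle\phi_b-S\phi_a,\theta_1\rangle\ge M+\Lambda$, because $S$ permutes the features other than $\phi_b,\phi_g$. At $\theta_t$ it is therefore at least $M+\psi_t-C\|\zeta_t\|$ when $0\le\psi_t\le\Lambda$. When $\psi_t<0$, it is at least $M-C|\psi_t|-C\|\zeta_t\|$. Hence, for a small constant $\delta\le1/4$,
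$$1-q_t(g)\le Ce^{-M/2-\psi_t}\qquad\text{if }-\delta M\le\psi_t\le\Lambda\text{ and }\|\zeta_t\|\le1.\tag{10}$$

Fix $A>0$ with $e^{-A}<\varepsilon'$. Constants may now depend on $A$. If $\ell_g\ge-A$ and $q(g)\ge1/2$, then $\pi(b)\ge1/(1+2e^A)$. Also,
$$f-r(g)\le-\Delta\pi(b)+2R_{\max}(1-q(g)).$$
By (4), there is thus $c_0>0$ such that $\mathbb E_t(\psi_{t+1}-\psi_t)\ge c_0h_t$ whenever $\ell_g\ge-A$ and $1-q(g)\le c_0$.

Let $\tau$ be the first time that one of the following occurs:
$$\text{(a) }\ell_g(\theta_t)\le-A,\qquad \text{(b) }\psi_t\le-\delta M+c_0H_t/2,\qquad \text{(c) }\|\zeta_t\|>1.$$
For large $M$ and $t<\tau$, we have $\psi_t\le\Lambda$, and (10) gives $1-q_t(g)\le Ce^{-M/4-c_0H_t/2}$. Lemma 7 applied to $-\psi_t$ shows that $\tau<\infty$ almost surely, and that (b) holds at $\tau$ with probability at most $e^{-cM}$.

Projecting $\xi$ orthogonally to $v_g$ removes the terms of $b$ and $g$. Thus $\mathbb E_t\|\zeta_{t+1}-\zeta_t\|\le Ch_t(1-q_t(g))$. Since $h_t=H_{t+1}-H_t\le1$, comparison with an integral gives
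$$\mathbb E\|\zeta_\tau\|\le Ce^{-M/4}\,\mathbb E\sum_th_te^{-c_0H_t/2}\le Ce^{-M/4}.$$
So (c) also has vanishing probability.

In case (a), $\pi_\tau(b)\le e^{-A}$. Moreover $1-q_\tau(g)\le Ce^{-M/4}$, since the last step is bounded. Hence $\pi_\tau(g)\ge1-\varepsilon'$ for large $M$. ∎

### D.2 Guarantee of Global Convergence

*Proof of Theorem 3.* Part 2 follows from Lemma 10 by taking $\theta_1$ to be a large multiple of $x$.

For part 1, let $p(\theta)$ be the probability, starting from $\theta$, of converging to a locally optimal action. By Lévy's zero-one law, $p(\theta_t)$ converges almost surely to the indicator of this event. It therefore suffices to prove $\inf p>0$. Suppose instead that $\inf p=0$.

Call a sequence $(\theta^k)$ *losing* if $p(\theta^k)\to0$. For a Borel set $E$, the strong Markov property gives $p(\theta)\ge\mathbb P_\theta(\text{visit }E)\inf_Ep$. This yields the following principle.

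> **Transfer.** Suppose $(\theta^k)$ is losing, and the process started at $\theta^k$ visits $E_k$ with probability bounded away from zero. Then there is a losing sequence whose $k$th term lies in $E_k$.

Let $\mathcal Z$ be the set of limits of policies along losing sequences. It is nonempty by compactness and closed by a diagonal argument. For a distribution $\nu$ on actions, define the *tilt* $\nu^y(a)\propto\nu(a)e^{\langle\phi_a,y\rangle}$. Adding $y$ to $\theta$ tilts both $\pi$ and $q$ by $y$.

**Claim I:** $\mathcal Z$ contains a one-hot policy.

Take $\nu\in\mathcal Z$ with support $I$ of minimum size, and suppose $|I|\ge2$. By Assumption 1, some $a\in I$ has a point $R\ne0$ in the support of its reward distribution. Put $y=\eta R(\phi_a-\sum_i\nu(i)\phi_i)$.

Along a losing sequence for $\nu$, drawing $a$ with reward within $\delta$ of $R$ has probability bounded away from zero. This draw moves the parameter by $y+O(\delta)$. Transfer, followed by $\delta\to0$ and closedness, gives $\nu^y\in\mathcal Z$.

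Iterating with the same $a$ and $R$ produces $\nu^{y_j}\in\mathcal Z$, with $y_j$ in the span of $\{\phi_i-\phi_{i'}:i,i'\in I\}$. By minimality of $I$ and closedness, the probabilities $\nu^{y_j}(i)$ for $i\in I$ stay bounded away from zero. Hence $(y_j)$ is bounded. However,
$$\langle\phi_a,y_{j+1}-y_j\rangle=\frac{\eta R}2\sum_{i\in I}\nu^{y_j}(i)\|\phi_a-\phi_i\|^2$$
has a fixed sign and is bounded away from zero. This contradiction proves the claim.

Let $b$ be the best action whose one-hot policy lies in $\mathcal Z$, and use it as the reference action. By Lemma 10(1), $b$ is not locally optimal.

Let $\mathcal Q$ be the set of limits of $q$ along losing sequences with $L\to\infty$. This set is closed, and its elements are supported on $N$. By Lemma 10(2) and transfer, some element gives positive mass to a better neighbor.

**Claim II:** Every $\nu\in\mathcal Q$ admits the following two moves.

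- *Jump.* If $\nu(a)>0$ and $R$ is in the support of the reward distribution of $a$, then $\nu^{-\eta Rv_a}\in\mathcal Q$.
- *Wait.* If $r(b)<0$, then $\nu^{-\sum_a\alpha_av_a}\in\mathcal Q$ for some numbers $\alpha_a\in[c\nu(a),C\nu(a)]$. Here $c,C$ do not depend on $\nu$.

Start from a term of a losing sequence for $\nu$, so that $h_1\to0$ and $q_1\to\nu$. Fix a small $\delta$, and put $T=\lfloor\delta/h_1\rfloor$.

For the jump, consider the event that the first draw other than $b$ occurs by time $T$ and equals $a$. By (6), its probability is at least
$$T(1-2h_1)^T\,h_1q_1(a)/2\longrightarrow\delta e^{-2\delta}\nu(a)/2>0.$$
With a further fixed positive probability, its reward is within $\delta$ of $R$. The total displacement is then $-\eta Rv_a+O(\delta)$. Apply transfer and let $\delta\to0$.

For the wait, generate the successive rewards of $b$ in advance. With probability tending to one, the average $\bar R$ of the first $T$ is at most $r(b)/2$. Conditionally on these rewards, the first $T$ draws all equal $b$ with probability at least $(1-2h_1)^T\to e^{-2\delta}$. The displacement is then $-\sum_a\alpha_av_a$, where by (6)
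$$\alpha_a=-\eta\sum_{t\le T}R_t\pi_t(a)=\eta Th_1\,q_1(a)\big(-\bar R+O(\delta)\big).$$
For a fixed, sufficiently small $\delta$, this lies in $[cq_1(a),Cq_1(a)]$. Apply transfer and pass to a convergent subsequence.

**Claim III:** $\mathcal Q$ contains the one-hot distribution on a neighbor better than $b$.

Choose $\nu\in\mathcal Q$ whose support $I$ contains a better neighbor, and let $g$ be the best action in $I$. We construct $y_j=-s_jv_g+O(1)$ with $s_j\to\infty$ and $\nu^{y_j}\in\mathcal Q$.

If $r(g)>0$, repeat the jump at $g$ with a fixed $R>0$.

If $r(g)\le0$, then $r(b)<0$. Each $a\in I\setminus\{g\}$ also has a negative mean, and hence a support point $R_a<0$. Record the accumulated tilt as $y=-\sum_{a\in I}s(a)v_a$, starting from $s=0$. In each round, first wait once. Then, for every $a\in I\setminus\{g\}$, jump with reward $R_a$ as often as needed to bring $s(a)$ into $[0,\eta|R_a|)$. This is possible because each jump lowers $s(a)$ by $\eta|R_a|$.

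Each round increases $s(g)$ by at least $c\nu^y(g)$. If $s(g)$ stayed bounded, so would $y$, and these increases would be bounded away from zero. Thus $s(g)\to\infty$, as required.

In both cases, Lemma 8(1) gives, for $a\in I\setminus\{g\}$,
$$\frac{\nu^{y_j}(a)}{\nu^{y_j}(g)}=O\big(e^{-s_j\langle v_g-v_a,v_g\rangle}\big)=O\big(e^{-s_j\|v_g\|^2/2}\big)\to0.$$
The claim follows because $\mathcal Q$ is closed.

**Conclusion.** By Claim III, Lemma 11 and transfer, $\mathcal Z$ contains policies whose mass on $g$ is arbitrarily close to one. It therefore contains the one-hot policy on $g$. Since $r(g)>r(b)$, this contradicts the choice of $b$. ∎

*Proof of Corollary 4.* Take a reference action $b\ne a^\star$, so that $\langle w,v_{a^\star}\rangle<0$. The vector $v_{a^\star}$ is a nonnegative combination of $(v_a)_{a\in N}$. Hence some neighbor has $\langle w,v_a\rangle<0$, and it is better than $b$. So $a^\star$ is the only locally optimal action. ∎

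### D.3 Rate of Convergence

*Proof of Theorem 5.* Take $b=a^\star$ and $G_t=\sum_{s<t}(r(b)-f(\theta_s))$. By Theorem 3, $L_t\to\infty$. Also $\Delta h\le r(b)-f\le2R_{\max}h$, so $G_t$ and $H_t$ have the same order.

We use the martingale strong law in the following form. A square-integrable martingale with predictable quadratic variation at most $CH_t$ is almost surely $o(H_t)$. By (3), this applies to the martingale parts of $\kappa_t$ and $\|\rho_t\|$.

The $q$-mass of the non-neighbors vanishes, so (4) and Lemma 8(3) give
$$\mathbb E_t(\kappa_{t+1}-\kappa_t)=\eta\gamma^2\big(r(b)-f(\theta_t)\big)+o(h_t).$$
Hence $\kappa_t\sim\eta\gamma^2G_t$.

Here $q^+=0$. By Lemma 9 and (7), the process $\|\rho_t\|$ has negative drift whenever $L_t\ge L_0$ and $\|\rho_t\|$ exceeds a fixed constant. Let $M_t$ be its martingale part. Summing increments since the last time that one of these two conditions failed gives
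$$\|\rho_t\|\le O(1)+2\max_{s\le t}|M_s|=o(H_t).$$
By (7), $L_t\sim\eta\gamma^2G_t$. By (5), it follows that
$$G_{t+1}-G_t=\exp\big(-(\eta\gamma^2+o(1))G_t\big).$$
The increments of $e^{kG_t}$ therefore tend to infinity if $k>\eta\gamma^2$, and to zero if $0<k<\eta\gamma^2$. The same holds for $e^{kG_t}/t$, which proves $G_t/\log t\to1/(\eta\gamma^2)$. For subsets, $\gamma^2=1/m+1/(n-m)$. ∎

## E Proofs of Section 6

*Proof of Theorem 6.* Use $Y$, $\delta$ and $\mathcal T$ from Appendix C. Constants do not depend on $\eta\le1$. On $\mathcal T$, the quantity $h$ has order $e^{-\kappa}$, so (3) and (9) give
$$\mathbb E_t(\kappa_{t+1}-\kappa_t)\ge c\eta h_t,\qquad \mathbb E_t(Y_{t+1}-Y_t)\le\eta h_t\big(-cY_t+C\eta+Ce^{-\kappa_0}\big).$$
Fix $\kappa_0$ large and $\eta_0$ small. Then $\pi(b)\ge1/2$ on $\mathcal T$, and one step changes $\kappa$ by at most one. The processes $-\kappa$ and $Y-\delta^2\kappa/24$ have drift at most $-c\eta h$ on $\mathcal T$. So does $Y$ wherever $Y\ge\delta^2/4$. Lemma 7 applies to each of these with $B=C\eta$ and $\lambda\ge c/\eta$.

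**Part 1.** Start an *epoch* at a point with $Y\le\delta^2/4$ and $\kappa=k\ge\kappa_0+1$. It has two phases, each almost surely finite by Lemma 7.

First, run until $\kappa\ge k+2$ or the process leaves $\mathcal T$. Except with probability $2e^{-c_1/\eta}$, for a constant $c_1>0$, the process $-\kappa$ rises by less than one and $Y-\delta^2\kappa/24$ rises by less than $\delta^2/8$. Since $\kappa\le k+3$ throughout, we then have $Y<\delta^2/2$, and the process stays in $\mathcal T$.

Second, run until $Y\le\delta^2/4$ or the process leaves $\mathcal T$. Except with probability $2e^{-c_1/\eta}$, the process $Y$ rises by less than $\delta^2/2$ and $\kappa$ falls by less than one.

Thus, with probability at least $1-4e^{-c_1/\eta}$, the epoch stays in $\mathcal T$ and ends with $Y\le\delta^2/4$ and $\kappa\ge k+1$.

Let $U=\{Y<\delta^2/4,\ \kappa>\kappa_0+1\}$. After $\lceil\log T\rceil$ successful epochs from $U$, we have $Th\le Ce^{-\kappa_0}$. Because $\kappa_0$ is large, (6) shows that with probability at least $9/10$, the next $T$ draws all equal $b$ and the process remains in $\mathcal T$. The probability in part 1 is therefore at least
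$$\tfrac9{10}\big(1-4e^{-c_1/\eta}\big)^{1+\log T}\ge\tfrac34\,T^{-\exp(-c_1/(2\eta))}$$
for $\eta\le\eta_0$, after decreasing $\eta_0$ if needed.

**Part 2.** Choose a ball in $U$ with center $\theta^\circ$ and radius $\delta'$. For a unit vector $y\in V$, the numbers $\langle\phi_a-\bar\phi(\theta),y\rangle$ have $\pi_\theta$-mean zero and are not all zero. By compactness, their maximum is at least $c$, uniformly over $y$ and over $\|\theta-\theta^\circ\|\le\|\theta^\circ\|$.

Take $y$ in the direction of $\theta^\circ-\theta$. With probability bounded away from zero, a maximizing action $a$ is drawn with reward at least $r(a)>0$. While $\|\theta-\theta^\circ\|\ge\delta'$, such a step decreases $\|\theta-\theta^\circ\|^2$ by at least $c\eta\delta'-C\eta^2$, which is positive for small $\eta_0$.

Starting from zero, the process thus reaches $U$ by a deterministic time $t_0(\eta)$ with positive probability. The suboptimality is at least $\Delta/2$ whenever $\pi(b)\ge1/2$. Part 1 and the strong Markov property now give the bound for $T\ge t_0$. The finitely many remaining values of $T$ are covered by decreasing $c_\eta$. ∎
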